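# A Short Proof of the Guarantee for Group-Level Influence Maximization with Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GLIMB algorithm of Yan et al. selects seed groups under a cost budget, and their main theorem states that it is a $(1-1/\sqrt e)$-approximation. Their proof quotes the same bound for a classical greedy algorithm, whose known correct analyses pass through an auxiliary optimization problem or a computer calculation. We give a short direct proof for every monotone submodular spread function, which is the setting of the original argument. It pairs the moment when a fraction $t$ of the budget has been spent with the moment when a fraction $t$ remains. We also prove that the spread function of Yan et al. is monotone and submodular provided that seeding a group never lowers its infection ratio. A twelve-group example shows that the guarantee is false for their spread function if this proviso is simply dropped.

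## 1 Introduction

Budgeted influence maximization asks for a set of seeds, of total cost at most $b$, whose influence spread $\sigma$ is as large as possible. Yan et al. [12] study the version in which the seeds are groups of individuals. Their main result (Theorem 5 of [12]) is that their algorithm GLIMB achieves a fraction $1-1/\sqrt e\approx0.393$ of the optimal spread.

The argument in [12] has three parts. (1) The function $\sigma$ is claimed to be monotone and submodular. (2) GLIMB is compared with `ImprovedGreedy`, which returns the better of a cost-benefit greedy set and the best single group. (3) The ratio $1-1/\sqrt e$ for `ImprovedGreedy` is quoted from [8]. The difficulty lies in part (3). The first published proof of that ratio [5] has a gap, and a correct proof appeared about twenty years later [9].

In this paper, we prove all three parts from the definitions, and our main contribution is the proof of part (3). Let $w(t)$ be the relative rate at which greedy closes its gap to the optimum when a fraction $t$ of the budget has been spent. Unless the algorithm already achieves $3/7$ of the optimum, we show that

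$$w(t)+w(1-t)\ge 1\qquad (0<t<1/2).$$

Either every group of the optimal solution is affordable at time $t$, and then $w(t)\ge1$, or one of them is so expensive that the rest are cheap, and then both rates are at least $1/2$. Hence $w$ has average at least $1/2$, and the gap shrinks by a factor $e^{-1/2}$.

This proves the guarantee for every monotone submodular $\sigma$ with $\sigma(\emptyset)=0$, with arbitrary positive costs up to $b$ and arbitrary tie-breaking. Part (1), however, is false as stated in [12]. We prove it under the condition that seeding a group never lowers its infection ratio, and we show that the guarantee itself can fail otherwise.

Sect. 2 discusses earlier proofs. Sect. 3 treats the spread function, and Sect. 4 proves the guarantee. Sect. 5 gives the counterexample, and Sect. 6 concludes.

## 2 Related Work

Earlier work bears on this paper in three ways: (1) bounds for `ImprovedGreedy`, (2) techniques of greedy analysis, and (3) submodularity of influence.

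*Bounds for `ImprovedGreedy`* begin with the ratio $0.357$ of Wolsey [11]. Khuller et al. [5] stated the ratio $1-1/\sqrt e$ for coverage functions; the gap in their proof is explained in [9, Sect. 6.2]. Cohen and Katzir [2] obtained $(e-1)/(2e-1)\approx0.387$. Tang et al. [9] proved $0.405$, and Feldman et al. [3] proved $0.427$. Kulik et al. [6] gave the upper bound $0.42945$. Baliga et al. [1] determined the exact ratio, about $0.42944$, with computer assistance. We do not improve these constants.

The closest work, and the simplest earlier correct proof we know, is the separate proof of $1-1/\sqrt e$ in [9, Sect. 6.2]. It divides the run at the first rejected optimal element and analyzes the later part through the residual function. It then collects the resulting inequalities in an optimization problem and bounds the minimum of that problem. Our proof needs no division of the run, no residual function and no optimization problem.

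*Techniques of greedy analysis* supply most of our ingredients. Inequality (5) below is the standard greedy inequality [7, 11]. Applying it to the optimum with an unaffordable element removed is done in [9] and [3, Lemma 4]. Treating the spent budget as continuous time is common [1, 3, 6, 9], and a case distinction at half the budget already occurs in [5]. The step we have not found elsewhere is the pairing of $t$ with $1-t$.

*Submodularity of influence* goes back to Kempe et al. [4]. For the recursion of [12], we use the well-known closure of nonnegative decreasing supermodular functions under products (see, e.g., [10]), and we include its one-line proof.

## 3 Group-Level Influence Propagation Model

We use the notation of [12], collected in Table 1.

**Table 1.** Notations

| Symbol | Description |
|---|---|
| $\mathbf M$, $\lvert M_j\rvert$ | The finite set of groups; the size of group $M_j$ |
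| $\mathbf N'_j$ | The in-neighbors of $M_j$ in the influence graph, which has no loops |
| $p_{kj}$ | The probability that $M_k$ influences $M_j$; $\sum_{M_k\in\mathbf N'_j}p_{kj}\le1$ |
| $\theta_j^0\in[0,1]$ | The infection ratio of $M_j$ when it is a seed |
| $b$, $c$ | The budget; the additive cost, with $0<c(M_j)\le b$ |
| $\triangle\sigma(\mathbf S,X)$ | The gain $\sigma(\mathbf S\cup\{X\})-\sigma(\mathbf S)$ of a group $X$ |

### 3.1 Function of Influence Spread Scope

For a seed set $\mathbf S\subseteq\mathbf M$, the spread is $\sigma(\mathbf S)=\sum_j|M_j|\,\theta_{\mathbf S\to j}$, where

$$\theta_{\mathbf S\to j}=\begin{cases}1-\prod_{M_k\in\mathbf N'_j}(1-p_{kj}\,\theta_{\mathbf S\to k}), & M_j\notin\mathbf S,\\ \theta_j^0, & M_j\in\mathbf S.\end{cases}\tag{1}$$

Propagation is taken to be acyclic in [12], and on an acyclic graph (1) has a unique solution. To cover all graphs, we iterate (1) starting from zero. The iterates are nondecreasing and bounded, and we take their limit, which is that unique solution in the acyclic case. In-neighbors not reachable from $\mathbf S$, which [12] omits from the product, contribute the factor $1$. Clearly $\sigma(\emptyset)=0$.

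### 3.2 Monotonicity and Submodularity

Formula (1) overwrites the infection ratio of a seed, so seeding a group can lower its ratio. We exclude this by the condition

$$\theta_j^0\ \ge\ 1-\prod_{M_k\in\mathbf N'_j}(1-p_{kj}\,\theta_k^0)\qquad\text{for every } j.\tag{2}$$

This is the inequality $\theta_{\mathbf M\to j}\ge\theta_{\mathbf M\setminus\{M_j\}\to j}$, so it is a special case of the monotonicity asserted in the proof of Theorem 3 of [12]. It holds, for example, when all $\theta_j^0$ are equal, because its right side is at most $\sum_kp_{kj}\theta_k^0$.

**Theorem 1.** *Under condition (2), the function $\sigma$ is monotone and submodular.*

*Proof.* Call a set function $g$ *decaying* if $g$ and all its drops $D_Xg(\mathbf S)=g(\mathbf S)-g(\mathbf S\cup\{X\})$ are nonnegative and nonincreasing in $\mathbf S$. Nonnegative constants and the indicator $\mathbb 1[M_j\notin\mathbf S]$ are decaying. The class is closed under nonnegative combinations and limits. It is also closed under products, since

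$$D_X(gh)(\mathbf S)=g(\mathbf S)\,D_Xh(\mathbf S)+h(\mathbf S\cup\{X\})\,D_Xg(\mathbf S).$$

We show that every $g_j(\mathbf S)=\theta_j^0-\theta_{\mathbf S\to j}$ is decaying at each round of the iteration. Initially $g_j$ is the constant $\theta_j^0$. One round replaces it by

$$\mathbb 1[M_j\notin\mathbf S]\cdot\Big(\prod_{M_k\in\mathbf N'_j}\big(1-p_{kj}\theta_k^0+p_{kj}\,g_k(\mathbf S)\big)-(1-\theta_j^0)\Big).$$

The product over $M_k$ is decaying, and by (2) it is at least $1-\theta_j^0$. So the large bracket is decaying, and so is the new $g_j$. In the limit, $\sigma$ is a constant minus the decaying function $\sum_j|M_j|g_j$. Its gains are therefore nonnegative and nonincreasing in $\mathbf S$. ∎

## 4 The GLIMB Algorithm

In this section, $\sigma$ is any monotone submodular function with $\sigma(\emptyset)=0$. A group $X\notin\mathbf S$ is *affordable* at $\mathbf S$ if $c(\mathbf S)+c(X)\le b$. Its *ratio* is $\triangle\sigma(\mathbf S,X)/c(X)$.

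`NaiveGreedy` starts from $\emptyset$ and repeatedly adds an affordable group of largest ratio, until no affordable group has positive gain. GLIMB adds two extra phases to this procedure. Algorithm 1 restates it, allowing any choice among the options in line 5, so the particular rule of [12] is covered.

**Algorithm 1.** The GLIMB Algorithm

1. Let $\mathbf S\leftarrow\emptyset$, and let $M_\lambda$ maximize $\sigma(\{M_\lambda\})$.
2. While some affordable group has positive gain, do lines 3–5.
3. Let $M_\ell$ be an affordable group of largest ratio.
4. If some group is affordable at $\mathbf S\cup\{M_\ell\}$, add $M_\ell$ to $\mathbf S$.
5. Otherwise (*first extra phase*), add one of the following: $M_\ell$; an affordable group of largest gain; or a jointly affordable pair $M_i,M_j$ with $\triangle\sigma(\mathbf S\cup\{M_i\},M_j)>\triangle\sigma(\mathbf S,M_\ell)$.
6. (*Second extra phase*) If $\sigma(\{M_\lambda\})\ge\sigma(\mathbf S)$, set $\mathbf S\leftarrow\{M_\lambda\}$ and run lines 2–5 once more.
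7. Return $\mathbf S$.

The pseudocode in [12] is undefined or can loop forever in three corner cases, which Algorithm 1 resolves. A pass ends when no affordable group has positive gain, $M_\ell$ is added when no pair qualifies, and the restart happens only once. We omit the pruning test of [12]. It does not affect the choice of $M_\ell$, because $\triangle\sigma(\mathbf S,X)\le\sigma(\{X\})$.

The output is always within budget. Let $\mathbf G$ be the output of `NaiveGreedy` when it breaks ties as GLIMB does.

**Theorem 2.** *If $\sigma$ is monotone, the output of GLIMB has spread at least $\max\{\sigma(\mathbf G),\sigma(\{M_\lambda\})\}$.*

*Proof.* GLIMB follows `NaiveGreedy` until it first reaches line 5. If this happens at $\mathbf S$, then $\mathbf G=\mathbf S\cup\{M_\ell\}$, and by monotonicity each option in line 5 gains at least as much as $M_\ell$. Further additions cannot lower the spread. So in every case the first pass ends with a set $\mathbf S'$ satisfying $\sigma(\mathbf S')\ge\sigma(\mathbf G)$. If $\sigma(\mathbf S')>\sigma(\{M_\lambda\})$, then $\mathbf S'$ is returned. Otherwise the output contains $M_\lambda$, and $\sigma(\{M_\lambda\})\ge\sigma(\mathbf S')$. ∎

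We can now prove the main theorem.

**Theorem 3.** *If $\sigma$ is monotone and submodular with $\sigma(\emptyset)=0$, then GLIMB returns a set of spread at least $(1-1/\sqrt e)\,\sigma(\mathbf O)$ for every $\mathbf O\subseteq\mathbf M$ with $c(\mathbf O)\le b$.*

*Proof.* The case $\sigma(\mathbf O)=0$ is trivial, so scale to $b=\sigma(\mathbf O)=1$. Since $3/7>1-1/\sqrt e$, Theorem 2 lets us assume that $\mathbf G$ and all single groups have spread below $3/7$.

Let $\emptyset=\mathbf S_0\subset\dots\subset\mathbf S_k=\mathbf G$ be the successive sets of `NaiveGreedy`, and let $r_i=1-\sigma(\mathbf S_i)>4/7$ be their gaps. Let $\delta_i$ be the ratio of the group added to $\mathbf S_i$, with $\delta_k=0$. For $t\in[0,1)$, put $w(t)=\delta_i/r_i\ge0$, where $i=i(t)$ is the last index with $c(\mathbf S_i)\le t$. Each step $i<k$ lasts as long as the cost of its group, so by $1-x\le-\ln x$,

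$$\int_0^1w(t)\,dt=\sum_{i<k}\frac{r_i-r_{i+1}}{r_i}\le\sum_{i<k}\ln\frac{r_i}{r_{i+1}}=-\ln r_k.\tag{3}$$

It therefore suffices to prove

$$w(t)+w(1-t)\ge1\qquad\text{for }0<t<1/2.\tag{4}$$

Indeed, integrating (4) over $(0,1/2)$ gives $-\ln r_k\ge1/2$, that is, $\sigma(\mathbf G)\ge1-1/\sqrt e$.

Suppose that every group of a set $\mathbf T$ costs at most $1-s$, and let $i=i(s)$. Then each group of $\mathbf T\setminus\mathbf S_i$ is affordable at $\mathbf S_i$, so its ratio is at most $\delta_i$. (For $i=k$ this is the stopping rule.) Monotonicity and submodularity give

$$\sigma(\mathbf T)-\sigma(\mathbf S_i)\le\sum_{X\in\mathbf T\setminus\mathbf S_i}\triangle\sigma(\mathbf S_i,X)\le c(\mathbf T)\,\delta_i.\tag{5}$$

Now fix $0<t<1/2$.

*Case 1: every group of $\mathbf O$ costs at most $1-t$.* Then (5) with $\mathbf T=\mathbf O$ and $s=t$ gives $r_i\le\delta_i$. Hence $w(t)\ge1$.

*Case 2: some $X\in\mathbf O$ costs more than $1-t$.* Then $\mathbf T=\mathbf O\setminus\{X\}$ has $c(\mathbf T)<t<1/2$ and $\sigma(\mathbf T)\ge1-\sigma(\{X\})>1-3/7$. So (5) applies at both $s=t$ and $s=1-t$. At each of these times,

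$$\delta_i/2\ \ge\ \sigma(\mathbf T)-\sigma(\mathbf S_i)\ \ge\ r_i-3/7\ \ge\ r_i/4,$$

where the last step uses $r_i>4/7$. Hence $w(t)\ge1/2$ and $w(1-t)\ge1/2$.

In both cases (4) holds. ∎

The proof uses only $\mathbf G$ and the single groups, so it applies equally to `ImprovedGreedy`. Theorems 1 and 3 together give the guarantee in the model of [12].

**Corollary 1.** *For the spread function defined by (1), under condition (2), GLIMB is a $(1-1/\sqrt e)$-approximation.*

## 5 Evaluation on a Counterexample

We finally show that condition (2) cannot simply be deleted from Corollary 1. In particular, Theorems 3 and 5 of [12] are false for unrestricted $\theta_j^0$.

**Theorem 4.** *There is an acyclic instance of (1), violating (2), on which $\sigma$ is not monotone and GLIMB achieves at most $2/11$ of the optimum.*

*Proof.* Take six disjoint edges $A_i\to B_i$, each with influence probability $1$. Group $A_i$ has size $1$, seed infection ratio $1$ and cost $12$. Group $B_i$ has size $10$, seed infection ratio $1/10$ and cost $1$. Let $b=78$, the total cost of all groups.

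The $i$-th edge contributes $11$ to the spread if only $A_i$ is a seed, $1$ if only $B_i$ is, and $2$ if both are. So $\sigma$ is not monotone.

Every unselected group is always affordable, so the first extra phase is reached only when one group remains. Since $1>11/12$, GLIMB first selects all the $B_i$. It then selects all the $A_i$, each with gain $1$. The resulting spread is $12$, which exceeds the best single-group spread $11$, so there is no restart. The six groups $A_i$ alone cost $72$ and have spread $66$. ∎

## 6 Conclusion

We have proved the $(1-1/\sqrt e)$ guarantee of GLIMB for all monotone submodular spread functions with $\sigma(\emptyset)=0$. The argument consists of the standard greedy inequality and one dichotomy, which shows that the rates at times $t$ and $1-t$ sum to at least one. For the specific spread function of Yan et al., the guarantee holds when seeding a group never lowers its infection ratio, and it can fail otherwise.
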